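# The Smoothness Threshold for Histograms with Convex Cells in Dimension Eleven and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract**

A histogram assigns to each cell of a partition its empirical mass divided by its volume. We determine how accurate it can be when the cells are convex and may depend on the whole sample. The density is bounded away from zero on $[0,1]^d$, $d\ge 11$, and lies in a known Hölder ball of order $s>1$. The loss is the information divergence. If $s<2d/(d-3)$, histograms attain the minimax risk over all estimators up to a factor $1+o(1)$. Otherwise their minimax risk is $n^{-4/(d+1)+o(1)}$. The proof constructs thin convex cells whose empirical masses agree with the masses given by a smooth reference estimate. No bound on computing time is claimed.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$ on $\Omega=[0,1]^d$. Write $\mu$ for their law, $\mu_n$ for the empirical measure and $|A|$ for the volume of $A$. The error of an estimate $g$ is measured by

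$$D(f,g)=\int f\log\frac fg\ \ge\ \frac12\|f-g\|_1^2 .$$

A finite partition $\mathcal P$ of $\Omega$ into convex sets of positive volume defines the *histogram*

$$f_{\mathcal P}(x)=\frac{\mu_n(A)}{|A|},\qquad x\in A\in\mathcal P. \tag{1.1}$$

Only the partition can be chosen.

Berlinet and Rouvière (2005) adapted the cells of the modified histogram of Barron, Györfi and van der Meulen (1992) to the data through a data-driven coordinate system. They proved consistency and observed large gains in simulations. Their work raises the question of how much can be gained by choosing the cells well.

For densities of smoothness $s$, the minimax risk has order $n^{-2s/(2s+d)}$. Regular histograms stop improving at $s=1$, where the order is $n^{-2/(d+2)}$ (see Scott (1992)). Lugosi and Nobel (1996) proved consistency for general data-dependent partitions, and Klemelä (2009) obtained adaptation to anisotropic and spatially varying smoothness.

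On the approximation side, Davydov (2012) showed that $m$ convex cells, flattened along the level sets, give an error of order $m^{-2/(d+1)}$, and that this order is optimal (see also Davydov, Kozynenko and Skorokhodov (2020)). Balancing its square against the usual variance $m/n$ gives $n^{-4/(d+5)}$. This still falls short of the minimax rate for $s\ge2$.

We show that, for $d\ge11$ and densities bounded away from zero, the variance term $m/n$ can be removed. The only remaining obstruction is that at most $n$ cells are occupied. Consequently, on a known Hölder ball of order $s>1$, histograms are asymptotically minimax, constant included, below the smoothness

$$s_d=\frac{2d}{d-3},$$

and their best exponent is $4/(d+1)$ from $s_d$ on.

The estimator and the main theorem are given in Section 2. Section 3 shows how to cut a convex cell while keeping its empirical mass equal to a prescribed smooth mass. These cuts are assembled in Section 4.

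## 2 Construction of the estimator

Fix $s>1$ and $L>1$. Let $\mathcal F$ be the set of densities on $\Omega$ such that $1/L\le f\le L$, the partial derivatives of orders $1,\dots,\lceil s\rceil-1$ are bounded by $L$, and those of the last order are Hölder with exponent $s+1-\lceil s\rceil$ and constant $L$. Set

$$\mathcal R_n=\inf_{g_n}\sup_{f\in\mathcal F}\mathbf E D(f,g_n),\qquad \mathcal R_n^H=\inf_{\mathcal P_n}\sup_{f\in\mathcal F}\mathbf E D(f,f_{\mathcal P_n}),$$

where $g_n$ ranges over all density estimators and $\mathcal P_n$ over all data-dependent convex partitions. Put

$$\psi=n^{-s/(2s+d)},\qquad \beta=\min(s,2),\qquad \Lambda=2\lceil\log^4 n\rceil,\qquad \pi=n\mu_n .$$

It is classical that $\mathcal R_n\asymp\psi^2$ (see Yang and Barron (1999)). Throughout, $n$ is large, and $c,C$ are positive constants independent of $n$ and of $f\in\mathcal F$. The Euclidean unit ball is denoted by $\mathbb B$.

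### 2.1 Influence of the shape of the cells

The following bounds are statistical forms of Davydov's saturation theorem.

**Proposition 2.1** *In every dimension there is $f_0\in\mathcal F$ with the following properties.*

*(i) For every sample and every convex partition, $\|f_{\mathcal P}-f_0\|_1\ge cn^{-2/(d+1)}$.*

*(ii) If $f=f_0$ and the convex partition $\mathcal P$ is independent of the sample, then $\mathbf E\|f_{\mathcal P}-f_0\|_1\ge cn^{-2/(d+5)}$.*

**Proof.** Take $f_0$ proportional to $M+|x+(1,\dots,1)|^2$, with $M$ large. Let $x_0+T\mathbb B$ be the John ellipsoid of a cell $A$, and let $\theta$ be the direction of $\nabla f_0(x_0)$. Equivalence of norms on quadratic polynomials gives

$$\inf_u\int_A|f_0-u|\ge c|A|\omega,\qquad \omega=|T^t\theta|+\|T\|^2 .$$

Since $c|A|\le|\det T|\le|T^t\theta|\,\|T\|^{d-1}\le\omega^{(d+1)/2}$, the error on $A$ is at least $c|A|^{1+2/(d+1)}$.

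If the empty cells have total volume at least $1/2$, (i) is clear. Otherwise apply Jensen's inequality to the at most $n$ occupied cells.

In (ii), the expected error on a cell with $\mu(A)\le1/2$ is also at least the binomial mean deviation

$$\mathbf E|\mu_n(A)-\mu(A)|\ge c\min\big(|A|,\sqrt{|A|/n}\big).$$

For each cell, one of the two bounds exceeds $c|A|n^{-2/(d+5)}$. ■

### 2.2 Data-driven histograms

A *split* of a convex set by affine functions $\ell_1,\dots,\ell_m$ divides it according to which function is largest, ties going to the smallest index. A *tree* is obtained from $\Omega$ by successive splits. Its *size* is its number of nodes, and its leaves form a convex partition.

Fix $0<\varepsilon<1/d$ and let

$$e_n=\psi/\log n+n^{-\beta/(d-1+\beta)+\varepsilon}.$$

Starting from an arbitrary density estimator $g_n$, we define a histogram $f_n$ in three steps.

- Let $\mathcal G_n$ be the compact convex set of $g\in\mathcal F$ such that
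$$\Big|\pi(A)-n\int_Ag\Big|\le\Lambda\sqrt{1+n|A|} \tag{2.1}$$
whenever $A$ is the intersection of $\Omega$ with at most $\log^2n$ half-spaces.
- Choose as *reference density* the minimizer $g$ of $D(\cdot,g_n)$ on $\mathcal G_n$.
- Enumerate the trees with rational coefficients. Let $f_n$ be the first of their histograms such that
$$f_{\mathcal P}\ge 1/(2L),\qquad \|f_{\mathcal P}-g\|_2\le e_n. \tag{2.2}$$

If there is no finite minimum in the second step, or no suitable tree, use the partition $\{\Omega\}$.

**Theorem 2.1** *Let $d\ge11$. For all large $n$ and all $f\in\mathcal F$, the following holds with probability at least $1-n^{-2}$. The density $f$ belongs to $\mathcal G_n$, and every $g\in\mathcal G_n$ admits a rational tree satisfying (2.2).*

The proof occupies Sections 3 and 4. We first deduce the main result.

**Theorem 2.2** *Let $d\ge11$, $s>1$ and $L>1$. For every estimator $g_n$, the histogram $f_n$ satisfies, uniformly on $\mathcal F$,*

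$$\sqrt{\mathbf ED(f,f_n)}\le\sqrt{\mathbf ED(f,g_n)}+Ce_n. \tag{2.3}$$

*Consequently:*

*(i) if $s<2d/(d-3)$, then $\mathcal R_n^H/\mathcal R_n\to1$;*

*(ii) if $s\ge2d/(d-3)$, then $cn^{-4/(d+1)}\le\mathcal R_n^H\le n^{-4/(d+1)+o(1)}$.*

**Proof.** Work on the event of Theorem 2.1, with $D(f,g_n)<\infty$. The projection inequality of Csiszár (1975) gives $D(f,g)\le D(f,g_n)$. Moreover $\|f-g\|_2^2\le2L\,D(f,g)$, and

$$D(f,f_n)-D(f,g)\le\int\frac{(f-f_n)(g-f_n)}{f_n}\le2L(\|f-g\|_2+e_n)e_n .$$

Outside this event, $D(f,f_n)\le\log(2L^2)$. This proves (2.3).

If $s<s_d$, then $\beta/(d-1+\beta)>s/(2s+d)$. Hence $e_n=o(\psi)$ for small $\varepsilon$, which gives (i). If $s\ge s_d$, then $\beta=2$ and $\psi\le n^{-2/(d+1)}$. Since $\varepsilon$ is arbitrary, (2.3) and Proposition 2.1 give (ii). ■

## 3 Balanced cuts

Let $\nu$ be a measure on $\Omega$ with a positive bounded density. We call $\pi(K)$ the *count* of a cell $K$. The cell is *balanced* if $\pi(K)=\nu(K)>0$ and its boundary contains no observation. We use the parameters

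$$p=d-1,\qquad b=n^{\varepsilon/(5d)},\qquad W=\Lambda^8,\qquad R=W^9b,\qquad \eta_0=R^{-2}W^{-6},$$

$$k_-=b^{5d},\qquad k_+=W\psi^{-2}.$$

Every fixed power of $W$ is eventually smaller than $b$.

### 3.1 Cuts with two free directions

We need two results of Bespamyatnikh, Kirkpatrick and Snoeyink (2000) on red and blue points in general position in the plane. All boundaries avoid the points.

- Among half-planes containing a prescribed number of red points, the possible numbers of blue points form an interval of integers.
- Let the numbers of red and blue points be $r_1+r_2+r_3$ and $j_1+j_2+j_3$, with positive terms. Suppose that, for each $i$, every half-plane with $r_i$ red points has fewer than $j_i$ blue points. Then three rays with a common origin cut the plane into convex wedges, the $i$-th of which has $r_i$ red and $j_i$ blue points.

**Lemma 3.1** *Suppose that no three observations are collinear. Let $K$ be balanced with count $k\ge100$, and let $V$ be a two-dimensional space of linear forms. There is a split of $K$ into two or three cells, with counts in $[k/4,3k/4]$, pairwise separated by hyperplanes whose normals are arbitrarily close to $V$. The cells are balanced once $\nu$ is multiplied on each of them by a factor within $n^{-3}$ of $1$.*

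**Proof.** Project onto a plane by two forms close to $V$, so that the observations are in general position, and colour them blue. Add $kq$ red points, with $q$ so large that their distribution approximates the projection of $\nu|_K/k$ as closely as needed on all wedges.

Suppose that no half-plane has $jq$ red and $j$ blue points with $k/4\le j\le3k/4$. Then each such $j$ is either *low*, meaning that the blue count is always less than $j$, or *high*, meaning that it is always greater. If $j$ is high, then $k-j$ is low. Also, enlarging a half-plane shows that $j+1$ cannot be low. Hence every $j\in[k/4,k/2]$ is low.

Apply the second result with $j_i\in\{\lfloor k/3\rfloor,\lceil k/3\rceil\}$ and $r_i=qj_i$. After an arbitrarily small perturbation, the wedges form the normal fan of a triangle and so define a split. ■

Repeating this lemma shortens a cell in all directions but one, as in the localization method of Lovász and Simonovits (1993). The main difficulty is to cut the resulting needles across.

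### 3.2 Typical cells

We recall three facts about a convex body $K$ on which an affine function has a range of length $r$.

- A slab of thickness $u$ has volume at most $du|K|/r$.
- If the slab lies within the range, its volume is at least $(u/r)^d|K|$.
- The areas of the sections form a unimodal function.

Let $\mathbb L=\{a\in R^{-1}\mathbb Z^p:|a|\le1\}$, and let $\mathcal V$ be the class of functions

$$v(y)=\max_{a\in\mathbb L}(a\cdot y+h_a)\quad\text{with }v(0)=0 .$$

Consider a convex set $\tilde K\subset\Omega$ with $n\mu(\tilde K)\ge k_-/2$, and put $\xi=(\pi-n\mu)|_{\tilde K}$. A *window* of $\tilde K$ is a function $\tau(x)=w\cdot x-w_0$ with $w\in\mathbb Z^d$, $|w|\le n$ and $w_0\in\eta_0\mathbb Z$, such that $\tau(\tilde K)$ contains $[1,W]$ and has length at most $2W^2b^2$. There are at most $n^C$ windows. For each of them set

$$S=\tilde K\cap\{|\tau|\le W\},\qquad k=n\mu(S),\qquad \Gamma=R^{p/2-2}\sqrt k .$$

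Note that $k\ge b^{3d-1}$.

By John's theorem, we may fix an affine map $y:\mathbb R^d\to\mathbb R^p$ such that $|y|\le1/2$ on $S$, and $S$ contains a ball of radius $c$ in the coordinates $(\tau/W,y)$. By convexity, every section of $S$ at distance at least $W/8$ from both ends of $\tau(S)$ contains a $y$-ball of radius $c$. Define

$$S_z=\tilde K\cap\{0\le\tau\le z\},\qquad G(z)=\sup_{v\in\mathcal V}\int_{S_z}v(y)\,d\xi .$$

Let $\gamma_z$ be a median of $G(z)$ when $\pi$ is replaced by a Poisson process of intensity $n\mu$. Finally put

$$q_j=\gamma_{j+1}-\gamma_j,\qquad \phi_j=(1-|\tau-j-1|)_+,$$

and let $E$ consist of $0$ and the integer powers of $1+\Lambda^{-6}$ in $[n^{-2},1]$.

**Definition 3.1** *The set $\tilde K$ is typical if every window has the following properties, where $c_0>0$ is a small constant.*

*(a) Every slab $A=\tilde K\cap\{\tau\in I\}$, with $I$ an interval, satisfies $|\xi(A)|\le\Lambda\sqrt{n\mu(A)}+\Lambda^2$.*

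*(b) For integers $1\le z<W$, we have $|G(z)-\gamma_z|\le\Lambda\sqrt k$ and $G(z)\le\Lambda\Gamma\sqrt{z/W}$.*

*(c) We have $G(W/2)\ge c_0\Gamma$. If $-W\in\tau(\tilde K)$, then also $G(\Lambda^4)\ge c_0\Gamma/\Lambda^2$.*

*(d) For integers $0\le z<W$, all $v\in\mathcal V$ and all polyhedra $P$ with at most $\#\mathbb L$ facets,*
$$\Big|\int_{P\cap\{|\tau-z|\le2\eta_0\}}v(y)\,d\xi\Big|\le\Lambda\Gamma/W^3 .$$

*(e) For every nonincreasing sequence $(\eta_j)_{W/2\le j<3W/4}$ in $E$, some $j$ satisfies*
$$\Big|\int\phi_j\,d\xi+\eta_{j+1}q_{j+1}-\eta_jq_j\Big|>\Lambda^{-9/2}\sqrt k .$$

Sets of smaller mass are declared typical. The property depends only on the observations in $\tilde K$.

**Lemma 3.2** *If $\pi$ is a Poisson process of intensity $n\mu$, a fixed convex set is typical with probability at least $1-e^{-\Lambda}$.*

**Proof.** It suffices to bound each failure probability by $n^Ce^{-c\Lambda^2}$ for a fixed window.

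Property (a) follows from Bernstein's inequality, applied to unions of consecutive slabs of mass one. For the first part of (b), condition on the number of points in $S_z$ and apply the bounded differences inequality. Adding one point changes the conditional mean by at most one, and the number of points is itself concentrated at scale $\sqrt k$.

*Upper bounds.* We use the entropy bounds of Bronshtein (1976); see also Dudley (1999). Convex 1-Lipschitz functions on the unit ball of $\mathbb R^p$ that vanish at $0$ have uniform $u$-entropy at most $Cu^{-p/2}$. The convex subsets of a convex body in $\mathbb R^{p+1}$ have the same entropy bound for brackets of relative volume $u$. Discretizing intercepts and facets gives a second bound. Thus, for $n^{-2}\le u\le1$, both $\mathcal V$ and the polyhedra in (d) have entropy at most

$$H(u)=C\min(u^{-p/2},R^p\log n).$$

In (b) the brackets have squared $L_2(n\mu)$ size at most $C\kappa u^2$, with $\kappa=kz/W$. In (d) their squared size is at most $C\kappa u$, with $\kappa=\eta_0k$. Put $\alpha=1$ and $\alpha=1/2$ respectively.

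Apply Bernstein's inequality to the differences of lower brackets at consecutive dyadic values of $u$, and to the widths of the finest brackets. These widths have mean $O(1)$. With the required probability, the supremum is at most

$$C\sum_u\Big(u^\alpha\sqrt{\kappa(H(u)+\Lambda^2)}+H(u)+\Lambda^2\Big)\le\Lambda R^{p/2-2\alpha}\sqrt\kappa .$$

Here we used $\sqrt\kappa\ge\Lambda R^p$. This proves (b) and (d).

*Lower bounds.* In both cases of (c), $S_z$ contains a prism whose $\tau$-length is at least $cz$ and whose base is a $y$-cube of side $c$. Let $y_0$ be the centre of this cube, and start from

$$v_0(y)=\max_{a\in\mathbb L}\big(a\cdot(y-y_0)-|a|^2/2\big).$$

For $a\in2R^{-1}\mathbb Z^p$ with $|a|\le c$, raise the intercept of slope $a$ by $1/(4R^2)$. This adds a nonnegative bump $\chi_a$ to $v_0$. The bump takes its maximal value $1/(4R^2)$ on the cube of side $1/R$ centred at $y_0+a$, and vanishes outside the concentric cube of side $3/(2R)$.

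We obtain at least $cR^p$ bumps with disjoint supports. The variables $\int_{S_z}\chi_a\,d\xi$ are independent, with standard deviations at least $cR^{-2-p/2}\sqrt{kz/W}$. By the Berry–Esseen theorem, each exceeds its standard deviation with probability at least $1/10$.

Raise exactly those intercepts for which this happens. Except with probability $e^{-cR^p}$, the gain is at least $c\Gamma\sqrt{z/W}$. The function $v_0$ and the normalization $v(0)=0$ contribute only $O(\Lambda\sqrt k)$. This proves (c).

*Property (e).* There are at most $W^{C\Lambda^6\log n}\le e^{\Lambda^7}$ sequences. For even $j$, the variables $\int\phi_j\,d\xi$ are independent, with standard deviations at least $c\Lambda^{-4}\sqrt k$. By the Berry–Esseen theorem, each lies in a prescribed interval of length $2\Lambda^{-9/2}\sqrt k$ with probability at most $1/2$. The failure probability is therefore at most $e^{\Lambda^7}2^{-W/10}$. ■

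Our cells depend on the sample, so we compare them with cells from a finite list.

**Lemma 3.3** *To every node $K$ of a tree whose splits have at most $n$ parts, one can attach a convex set $\tilde K$, its shadow, which depends only on the path leading to $K$. With probability at least $1-n^{-2}$, the following hold for all such trees.*

*(i) If the splits leading to $K$ use at most $F\le n$ affine functions in total, then $|K\triangle\tilde K|\le n^{-2}$ and $\pi(K\triangle\tilde K)\le CF\log n$.*

*(ii) In a tree of size $M$, at most $CM\log n/\Lambda$ leaves have an atypical shadow.*

*On the same event, $f\in\mathcal G_n$.*

**Proof.** Regard a split with $m$ parts as a map from $\Omega$ to $\{1,\dots,m\}$. Suppose that $Q$ such maps pairwise disagree on volume greater than $n^{-3}$. A random choice shows that some $N=\lceil2n^3\log Q\rceil$ points distinguish them all. Their values at these points are determined by the signs of $Nm^2$ linear functions of $m(d+1)$ coefficients. Hence $Q\le(3Nm^2)^{m(d+1)}$, and so $Q\le n^{Cm}$.

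Every split therefore agrees, off a set of volume $n^{-3}$, with a representative from a fixed list of size $n^{Cm}$. Replace each split by its representative to define the shadows. The volume bound in (i) follows.

Next we use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi (2005), Theorem 5.1). With probability at least $1-n^{-3}$,

$$|\pi(A)-n\mu(A)|\le C\big(\sqrt{n\mu(A)F\log n}+F\log n\big)$$

for all $F\le n$ and all differences $A$ of two polyhedra with at most $F$ facets. This completes (i) and shows that $f\in\mathcal G_n$.

There are at most $n^{CM}$ shadow trees of size $M$, and each has disjoint leaves. Under the Poisson law, Lemma 3.2 shows that more than $u$ leaves of a given one are atypical with probability at most $2^Me^{-u\Lambda}$. Take $u=CM\log n/\Lambda$ and sum over trees and over $M$. Conditioning on exactly $n$ points costs a factor at most $3\sqrt n$. ■

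### 3.3 Cutting a needle

For a convex set $A$ and a centred ellipsoid $B$, put

$$N(A,B)=|A+B|/|B|.$$

Up to constants, this is the number of translates of $B$ needed to cover $A$.

**Lemma 3.4** *Let $d\ge11$. Assume the event of Lemma 3.3, and that $|d\nu/dx-nf|\le C\Lambda\psi n$. Measure distances in the norm of an ellipsoid $B$ with $n^{-1/2}\mathbb B\subset B\subset b^{-1}\mathbb B$. Let $K$ be a balanced node such that:*

- *$K$ lies within $d\Lambda$ of a line and has diameter $\ell\le\Lambda Wb^2$;*
- *$k_-<\pi(K)\le k_+/W^4$;*
- *its path uses at most $b^{d+2}$ affine functions, and its shadow is typical.*

*Then successive splits, using at most $C(1+\ell)R^p$ affine functions in total, divide $K$ into balanced cells $A$ of diameter at most $CW$, with*

$$\sum_AN(A,B/b)\le C(1+\ell)R^d. \tag{3.1}$$

**Proof.** Take the unit linear form along the line and round its coefficients to integers. This changes it by $O(1/b)$ on $B$. Call the resulting form $t$. Every $t$-slab of $K$ of thickness $5W$ has diameter at most $CW$. We may thus assume that $t(K)$ is longer than $5W$.

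By Lemma 3.3(i) and the lower bound on volumes of slabs, the endpoints of $t(K)$ and $t(\tilde K)$ differ by less than $1/4$. Put $\sigma=(\pi-\nu)|_K$. For every measurable $A$ and every window,

$$|\sigma-\xi|(A)\le C\Lambda\psi\, n\mu(A\cap\tilde K)+Cb^{d+2}\log n\le W^{-1}\sqrt{\max\{k,n\mu(A\cap\tilde K)\}}. \tag{3.2}$$

*Step 1: reduction to one sign.* The function $Z(u)=\sigma(t\le u)$ decreases continuously between upward jumps. Call a zero of $Z$ *clean* if there is no jump at it. Cutting at clean zeros gives balanced cells.

Divide $t(K)$ into intervals of length $W$, and cut at the first and last clean zero in each. Every resulting piece either has length at most $W$ or has no clean zero inside.

A passage of $Z$ from positive to nonpositive values produces a clean zero. So a piece of the second kind has a level $u_0$ with $Z\le0$ to its left and $Z\ge0$ to its right. We remove balanced layers from its left end until that end is within $2W$ of $u_0$. We then do the same from the right, replacing $t$ by $-t$. It suffices to describe one removal on the left.

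*Step 2: a variational cut.* Let $K'$ be the current balanced convex remainder. Its left end is described inductively as follows. There is a window $\tau=t-w_0$ such that

- $K'\subset\{\tau\ge-2\eta_0\}$;
- $K'$ coincides with $K$ on $\{2\eta_0<\tau\le W\}$;
- on $\{|\tau|\le2\eta_0\}$, it coincides with $K\cap P$, where $P$ has at most $\#\mathbb L$ facets.

All cells removed so far are balanced. Hence

$$Y(z):=-\sigma(K'\cap\{\tau\le z\})=-Z(w_0+z)\ge0,\qquad 1\le z\le W.$$

The convex sets $S$ and $K\cap\{|\tau|\le W\}$ differ by volume $o(|S|)$. Thus the latter also contains a ball of radius $c$ in the coordinates $(\tau/W,y)$, and $|y|\le1$ on it. By convexity, $|y|\le\tau$ on $K\cap\{\tau>W\}$.

For $0<\eta\le\eta_0$ and $1\le z\le3W/4$, define

$$\Psi_\eta(z)=\max_{v\in\mathcal V}\int_{K'}\big(z-\tau+\eta v(y)\big)_+\,d\sigma .$$

The integrand vanishes on $\{\tau>W\}$. Intercepts may therefore be restricted to $[-3,0]$, so the maximum exists and is continuous in $z$.

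Suppose that $\Psi_\eta$ has an interior local maximum at $z$, attained by $v$. The integrand is the maximum of $0$ and of the affine functions $z-\tau+\eta(a\cdot y+h_a)$. Raise one of these functions slightly, the zero function included. Up to an additive constant, the result is an integrand of the same form with a nearby $z$. The constant is immaterial because $\sigma(K')=0$.

The right derivative of the integral must therefore be nonpositive. This says that $\pi(A)\le\nu(A)$, where $A\subset K'$ is the set on which the chosen function is maximal, ties included. These sets cover $K'$ and overlap in Lebesgue null sets. Since $\pi(K')=\nu(K')$, all the inequalities are equalities, and no observation lies in two of the sets.

After null parts are dropped, this is a split into balanced cells. The cell of the zero function is the new remainder. Its left end lies within $\eta_0$ of the level $z\ge1$, so it has the form required for the next removal.

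*Step 3: existence of a local maximum.* We use the identity

$$(z-\tau+\eta v)_+-(z-\tau)_+=\eta v\int_0^1\mathbf 1_{\{\tau<z+u\eta v\}}\,du .$$

On $K$, the indicator of $K'\cap\{\tau<z+u\eta v\}$ differs from that of $\{0\le\tau\le z\}$ by a signed sum of four indicators of the kind considered in (d). By (b), (d) and (3.2), integers $1\le z<z'\le 3W/4$ satisfy

$$\Big|\Psi_\eta(z')-\Psi_\eta(z)-\eta(\gamma_{z'}-\gamma_z)+\int_z^{z'}Y\Big|\le\eta\Delta,\qquad \Delta=\Gamma/W^2. \tag{3.3}$$

Let $\bar Y=\sup_{[1,W]}Y$. By (a) and (3.2), the oscillation of $Y$ on $[1,W]$ is at most $2\Lambda\sqrt k$. By unimodality, the part of $\tilde K$ on one side of $\{\tau=1\}$ has $n\mu$-mass at most $CWb^2k$. Since $\sigma(K)=0$, the same bounds give $\bar Y\le Wb\sqrt k$.

*First case: $\bar Y\ge4\Lambda\sqrt k$.* Then $Y\ge\bar Y/2$ on $[1,W]$. Also $-W\in\tau(\tilde K)$, since otherwise (a) and (3.2) would give $\bar Y\le2\Lambda\sqrt k$. Take $\eta=\Lambda^{13/2}\bar Y/\Gamma$. As $d\ge11$, we have $p/2-2\ge3$, so

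$$\eta\le W^2b/R^3\le\eta_0. \tag{3.4}$$

Now (b), (c) and (3.3) yield

$$\Psi_\eta(\Lambda^4)-\Psi_\eta(1)\ge\bar Y(c\Lambda^{9/2}-\Lambda^4)>0,$$

$$\Psi_\eta(W/2)-\Psi_\eta(\Lambda^4)\le\bar Y(\Lambda^{15/2}-\Lambda^8/5)<0 .$$

Hence there is an interior local maximum.

*Second case: $\bar Y<4\Lambda\sqrt k$.* Suppose that no $\Psi_\eta$ with $\eta\le\eta_0$ has an interior local maximum. An increase over one interval can then never be followed by a decrease over a later one. Put

$$I_*=\int_1^{W/2}Y,\qquad q_*=\gamma_{W/2}-\gamma_1,\qquad I_j=\int_j^{j+1}Y .$$

By (b) and (c), $q_*\ge c\Gamma$. For $W/2\le j<3W/4$, let $\eta_j$ be the minimum of $I_*/(q_*-\Delta)$ and of the ratios $I_i/(q_i-\Delta)$ with $W/2\le i\le j$ and $q_i>\Delta$. This sequence is nonincreasing, and

$$\eta_j\le CW\Lambda\sqrt k/\Gamma<\eta_0 .$$

By definition, $\eta_j(q_j-\Delta)\le I_j$. We claim that also $I_j\le\eta_j(q_j+\Delta)$. This is clear if the minimum is attained at $i=j$. Otherwise, for $\eta_j<\eta\le\eta_0$, (3.3) shows that $\Psi_\eta$ increases over an earlier interval. It cannot then decrease over $[j,j+1]$, and letting $\eta\downarrow\eta_j$ proves the claim. Thus

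$$|I_j-\eta_jq_j|\le\eta_j\Delta\le C\Lambda^{-7}\sqrt k .$$

Round each $\eta_j$ down to $E$. Since $I_j\le4\Lambda\sqrt k$ and $|q_j|\le Cn$, the left side remains at most $C\Lambda^{-5}\sqrt k$. But $I_{j+1}-I_j=-\int\phi_j\,d\sigma$. Together with (3.2), this contradicts (e).

*Step 4: counting.* Each removal advances an end by at least $1/2$, so there are at most $C(1+\ell)$ layers. Each uses at most $CR^p$ affine functions. All final cells have $t$-length at most $5W$. The $O(1+\ell)$ cells outside the layers contribute at most $C(Wb)^d\le R^d$ each to (3.1).

Within a layer, consider the grid of $y$-cubes of side $1/R$. For every pair formed by a cube and a cell of slope $a$ that meets it, choose a common point $y$. Then $a\in\partial v(y)$. Following Minty (1962), monotonicity gives, for two such pairs,

$$|(y+a)-(y'+a')|^2\ge|y-y'|^2+|a-a'|^2 .$$

A cube of side $1/R$ therefore contains $y+a$ for only $O(1)$ pairs, so there are $O(R^p)$ pairs.

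Subdivide $\tau/W$ with the same mesh. The cells of the layer can now be covered, separately, by $O(R^d)$ boxes in total. Because of the inscribed ball found in Step 2, each box has diameter at most $CW/R\le1/b$. This proves (3.1). ■

**Remark 3.1** Optimizing the intercepts of a maximum of affine functions is the classical way of prescribing the masses of convex cells (Aurenhammer, Hoffmann and Aronov (1998)). Bourne, Gallouët, Mérigot and Natale (2026) relate such partitions to convex order. In Step 2, each cell is balanced against the observations that it contains. The gain in (c) reflects the large entropy of convex functions in high dimension, which also underlies the suboptimality of convex least squares (Kur, Gao, Guntuboyina and Sen (2024)).

## 4 Selection of the partition

Lemma 3.4 shortens a needle by a factor of about $b^2$, at the price of cutting it sideways by a factor of about $b$. These are the proportions in which cells adapted to a twice differentiable density must shrink. The sideways cuts made at one stage can thus be charged to the next.

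**Proof of Theorem 2.1.** Work on the event of Lemma 3.3, with the observations in general position, and fix $g\in\mathcal G_n$.

We first show that

$$\|f-g\|_\infty\le C\Lambda\psi. \tag{4.1}$$

On any cube of side $n^{-1/(2s+d)}$ in $\Omega$, the function $f-g$ is within $C\psi$ of a polynomial of degree less than $s$. By (2.1), its averages over the $\lceil s\rceil^d$ equal subcubes are $O(\Lambda\psi)$. These averages determine such a polynomial, so (4.1) follows by equivalence of norms.

For $x\in\Omega$ and $j\ge0$, let $B_{x,j}$ be the unit ball of

$$\|u\|_{x,j}^2=b^{2j}\big(|u|^2+b^{2(\beta-1)(j-2)}(\nabla g(x)\cdot u)^2\big).$$

Then

$$b^{-\beta}B_{x,j}\subset B_{x,j+1}\subset b^{-1}B_{x,j},\qquad |B_{x,j+1}|\ge b^{-(d-1+\beta)}|B_{x,j}|. \tag{4.2}$$

The norms at $x$ and $x'$ are equivalent, up to a constant, when $|x-x'|\le b^{2-j}$.

Let $T$ be the least integer with $b^{T(d-1+\beta)}\ge n$. It does not depend on $n$. Set

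$$N_1=b^{d+1},\qquad N_{j+1}=W^{10d}b^{d-1+\beta}N_j .$$

Start from the single cell $\Omega$ and from $d\nu=ng\,dx$. A cell of count at most $k_-$ is *frozen* and is never cut again. The other leaves are *active*. At the start of stage $j$ we require the following.

1. All leaves are balanced, and the tree has size at most $b^{-\beta}N_j$.
2. Each active leaf $A$ has diameter at most $\Lambda W$ in $\|\cdot\|_{x,j-1}$, for all $x\in A$.
3. For some points $x_A\in A$, the active leaves satisfy $\sum_AN(A,B_{x_A,j})\le N_j$.

These conditions hold for $j=1$. During stage $j$, distances and widths inside $A$ refer to $B=B_{x_A,j}$.

*Step 1: making needles.* Apply the following operations to unfrozen pieces for as long as possible.

- Suppose that the count exceeds $k_+$ and some width exceeds $\Lambda$. Cut across that direction into two parts of nearly equal volume, avoiding the observations. On each part, redefine $\nu$ as the multiple of $g\,dx$ that makes it balanced.
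- Suppose that the count is at most $k_+$ and the width exceeds $\Lambda$ in every direction of some plane. Apply Lemma 3.1 with that plane.

A cell of count greater than $k_+$ has undergone only cuts of the first kind, and at most $C\log n$ of them. Thus (2.1) applies to it and to its two parts. The rescalings of Lemma 3.1 accumulate to $1+O(n^{-2})$. Throughout the construction we therefore have

$$d\nu/dx=ng\big(1+O(\Lambda/\sqrt{k_+})\big)=ng\big(1+O(\psi/\Lambda)\big). \tag{4.3}$$

If $K_1,K_2$ are parts of a split of $K$ in this step, then $(K_1+B)\cap(K_2+B)$ lies in a slab of thickness $2$. Its volume is at most $2d|K+B|/\Lambda$. Each generation of splits thus multiplies $\sum N(\cdot,B)$ by at most $1+C/\Lambda$. There are $O(\log n)$ generations, so the sum stays below $2N_j$. In particular,

$$\sum_K(1+\operatorname{diam}K)\le CN_j. \tag{4.4}$$

Pieces of count greater than $k_+$ now have diameter at most $\Lambda$, and are left alone for the rest of the stage. By John's theorem, every other unfrozen piece lies within $d\Lambda$ of a line. These needles have diameter at most $\Lambda Wb^\beta$, by (4.2).

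*Step 2: making the needles typical.* For each dyadic $\ell$, consider the needles with $\ell\le1+\operatorname{diam}K<2\ell$. By (4.4) there are at most $CN_j/\ell$ of them. Split them by Lemma 3.1, with any plane, until their counts are at most $k_+/W^4$. This multiplies their number by at most $4W^4$.

Take the tree at the start of the stage and add only the splits leading to these pieces. The resulting tree has size at most

$$b^{-\beta}N_j+\Lambda W^4N_j/\ell .$$

Now proceed in rounds. In each round, apply Lemma 3.1 to every unfrozen piece of this group whose shadow is atypical. By Lemma 3.3(ii), a round multiplies the size of this tree by at most $1+C\log n/\Lambda$. Counts decrease geometrically, so there are $O(\log n)$ rounds and the size at most doubles.

Multiply by $2\ell$ and sum over dyadic $\ell\le2\Lambda Wb^\beta$. The pieces now present satisfy

$$\sum_K(1+\operatorname{diam}K)\le W^5N_j. \tag{4.5}$$

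*Step 3: cutting the needles.* Apply Lemma 3.4 to every unfrozen needle. Its condition on $\nu$ follows from (4.1) and (4.3). Its condition on paths holds because each stage adds at most $CW^2b^2R^p$ affine functions to a path, and $CTW^2b^2R^p\le b^{d+2}$.

All active leaves now have diameter at most $CW$, which gives condition 2 for the next stage. By (4.5), the tree has size at most

$$CW^5R^pN_j\le b^{-\beta}N_{j+1}.$$

By (3.1), (4.2) and (4.5), the new active leaves satisfy

$$\sum_AN(A,B_{x_A,j+1})\le Cb^{\beta-1}W^5R^dN_j\le N_{j+1}.$$

This completes the induction.

*Step 4: the error.* Let $\mathcal P$ be the partition after stage $T$. Its cells are balanced. By (4.3), the value of $f_{\mathcal P}$ on a cell is the average of $g$ there, multiplied by $1+O(\psi/\Lambda)$. Hence $f_{\mathcal P}>1/(2L)$, and

$$\|f_{\mathcal P}-g\|_2\le C\psi/\Lambda+\Big(\sum_{A\in\mathcal P}|A|(\operatorname{osc}_Ag)^2\Big)^{1/2}.$$

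By condition 2 and Taylor's formula, the oscillation of $g$ on a leaf active at the start of stage $j$ is at most $b^{6-\beta j}$. At most $N_{j+1}$ cells are frozen during that stage, each of volume at most $Ck_-/n$. Therefore

$$\sum_A|A|(\operatorname{osc}_Ag)^2\le b^{12-2\beta T}+\frac{Ck_-}{n}\sum_{j\le T}N_{j+1}b^{12-2\beta j}\le b^{9d}\,n^{-2\beta/(d-1+\beta)} .$$

For the last inequality, the terms of the sum increase with $j$, and $n\le b^{T(d-1+\beta)}\le nb^{d+1}$.

Since $b^{9d/2}=n^{9\varepsilon/10}$, both inequalities in (2.2) hold strictly. No observation lies on the boundary of a cell. They therefore remain true when the coefficients of the tree are replaced by close rational numbers. ■

## 5 Concluding Remarks

1) For $d\ge11$ and sufficiently smooth densities bounded away from zero, regular histograms have risk of order $n^{-2/(d+2)}$. Convex cells chosen from a separate sample cannot beat $n^{-4/(d+5)}$ in the worst case. Convex cells chosen from the sample that they count reach $n^{-4/(d+1)+o(1)}$, and this exponent is optimal. Using the same observations for the cells and for the counts is thus essential.

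2) The reference density has a different role here than in a modified histogram. It determines the cells but does not appear in formula (1.1). Below the threshold $s_d$, the partition alone carries the full first-order accuracy of any estimator.

3) The restriction $d\ge11$ comes from (3.4). Proposition 2.1 holds in every dimension, but we do not know whether its first bound is attained in lower dimensions. We also leave open the factor $n^{o(1)}$ in Theorem 2.2(ii) and the efficient computation of the partition.

## References

[1] F. Aurenhammer, F. Hoffmann and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20:61–76, 1998.

[2] A. R. Barron, L. Györfi and E. C. van der Meulen. Distribution estimation consistent in total variation and in two types of information divergence. *IEEE Transactions on Information Theory*, 38:1437–1454, 1992.

[3] A. Berlinet and L. Rouvière. Effective construction of modified histograms in higher dimensions. Manuscript, Université Montpellier II, 2005.

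[4] S. Bespamyatnikh, D. Kirkpatrick and J. Snoeyink. Generalizing ham sandwich cuts to equitable subdivisions. *Discrete and Computational Geometry*, 24:605–622, 2000.

[5] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

[6] D. P. Bourne, T. Gallouët, Q. Mérigot and A. Natale. Semi-discrete convex order and Laguerre tessellation fitting. arXiv:2606.29913, 2026.

[7] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17:393–398, 1976.

[8] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *The Annals of Probability*, 3:146–158, 1975.

[9] O. Davydov. Approximation by piecewise constants on convex partitions. *Journal of Approximation Theory*, 164:346–352, 2012.

[10] O. Davydov, O. Kozynenko and D. Skorokhodov. Optimal approximation order of piecewise constants on convex partitions. *Journal of Complexity*, 58:101444, 2020.

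[11] R. M. Dudley. *Uniform Central Limit Theorems*. Cambridge University Press, 1999.

[12] J. Klemelä. Multivariate histograms with data-dependent partitions. *Statistica Sinica*, 19:159–176, 2009.

[13] G. Kur, F. Gao, A. Guntuboyina and B. Sen. Convex regression in multidimensions: suboptimality of least squares estimators. *The Annals of Statistics*, 52:2791–2815, 2024.

[14] L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures and Algorithms*, 4:359–412, 1993.

[15] G. Lugosi and A. Nobel. Consistency of data-driven histogram methods for density estimation and classification. *The Annals of Statistics*, 24:687–706, 1996.

[16] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

[17] D. W. Scott. *Multivariate Density Estimation*. Wiley, 1992.

[18] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *The Annals of Statistics*, 27:1564–1599, 1999.
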